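# From the ELBO to the Partition Function: Level-Independent Mean-Field Bounds for Probabilistic Integer Submodular Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Integer submodular functions define probabilistic models over multisets, and inference in these models proceeds by maximizing the mean-field Evidence Lower Bound (ELBO). Existing guarantees compare an algorithm with the best ELBO. How far the best ELBO lies from the log-partition function, as the number of levels $k$ grows, does not seem to have been asked. We prove that for $n$ variables this gap is at most $n\log(1+\Delta/n)+4n$ for every $k$, where $\Delta$ depends only on the values of the energy at the corners of the lattice. The leading constant is optimal. For non-negative energies, the worst-case ratio of the best ELBO to the log-partition function is $1-(1+o(1))\log\log k/\log k$, whereas without submodularity it tends to $1/2$. The proof places a mixture of product distributions underneath the model. It also covers continuous variables and differences of submodular functions.

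## 1. Introduction

Submodular functions model coverage, diversity and competition between items. Their Gibbs distributions, known as *Probabilistic Submodular Models* (Djolonga & Krause, 2014), may contain interactions of any order, and their partition function $Z$ is hard to compute. Mean-field inference replaces $\log Z$ by the ELBO of a product distribution.

Sahin et al. (2020) extended these models from sets to multisets, where each of $n$ variables takes one of $k$ levels. For the resulting *Probabilistic Integer Submodular Models* (PISMs), they expressed the ELBO through a *Generalized Multilinear Extension* (GME) and proved that it is DR-submodular. They also proposed to treat continuous variables by discretization, which makes $k$ large.

The approximation ratios discussed there are measured against the best ELBO. This leaves open whether the best ELBO is close to $\log Z$. The elementary bounds on the difference are $n\log k$ and the range of the energy, and for arbitrary energies both can be nearly attained at once. The sharper bounds we know need further assumptions, such as bounded order, log-concavity or few distinct gradients. A PISM need not satisfy any of them.

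We make three contributions.

1. We introduce the *anchored decomposition*. It shows that every PISM dominates, up to a factor $2e^{\varepsilon n}$, a mixture of product distributions whose size does not depend on $k$.
2. We bound the mean-field gap by $n\log(1+\Delta/n)+4n$, where $\Delta$ is determined by one value of the GME and two values of the energy. The bound extends to continuous, supermodular and mixed models.
3. We construct DR-submodular models that match the leading term. This determines the rate at which the best ELBO becomes exact in relative terms (Table 1).

| Energy | Gap per variable | Best ELBO divided by $\log Z$ |
|---|---|---|
| Arbitrary | $(1-o(1))\log k$ | $1/2+o(1)$ |
| Submodular (**this work**) | $(1+o(1))\log\log k$ | $1-(1+o(1))\frac{\log\log k}{\log k}$ |

*Table 1. Worst cases over energies with values in $[0,n\log k]$, as $k\to\infty$ with $n\ge\log\log k$.*

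## 2. Problem Setting

Let $\mathcal X=\prod_{i=1}^n\mathcal X_i$ be a product of compact subsets of $\mathbb R$, with least point $\bot$ and greatest point $\top$. All functions on $\mathcal X$ are assumed bounded and Borel measurable, and logarithms are natural. A function is *submodular* if
$$f(x)+f(y)\ge f(x\vee y)+f(x\wedge y)\quad\text{for all }x,y\in\mathcal X.$$
It is *integer submodular* if in addition $\mathcal X_i=\{0,\dots,k-1\}$ with $k\ge2$. It is *separable* if it has the form $\sum_i s_i(x_i)$.

We call $x_{-i}$ the *context* of coordinate $i$. Submodularity implies that raising a coordinate gains less in a higher context:
$$u_{-i}\le v_{-i}\quad\Longrightarrow\quad y\mapsto f(y,v_{-i})-f(y,u_{-i})\ \text{ is non-increasing.}\tag{1}$$
A submodular function that is concave along each coordinate is *DR-submodular*. Our upper bounds do not assume this. We write $(x_S,y)$ for the vector that agrees with $x$ on $S$ and with $y$ elsewhere.

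An energy $f$ and a product probability measure $\pi$ define the model $dp\propto e^f d\pi$. We measure its distance from the product distributions $q$ in two ways:
$$G(f)=\inf_q \mathrm{KL}(q\,\|\,p),\qquad G_\infty(f)=\inf\{\gamma:\ q\le e^{\gamma}p\text{ for some }q\}.$$
The inequality in the second definition is between measures. We call $G$ the *mean-field gap*. Clearly $G\le G_\infty$.

For a PISM, $f$ is integer submodular, $\pi$ is uniform and $Z=\sum_x e^{f(x)}$. The GME $F(\rho)$ is the expectation of $f$ under independent categorical marginals $\rho_1,\dots,\rho_n$. With $H$ denoting entropy,
$$\mathrm{ELBO}^*=\max_\rho\Big[F(\rho)+\sum_iH(\rho_i)\Big]=\log Z-G(f).$$

## 3. The Anchored Decomposition

Let $S$ be a uniformly random subset of $\{1,\dots,n\}$, so that $\omega=(\top_S,\bot)$ is a uniformly random corner of $\mathcal X$. The *interaction strength* of a submodular function is
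$$\Delta(f)=2\,\mathbb E f(\omega)-f(\bot)-f(\top)\ \ge 0.$$
For a PISM, $\mathbb Ef(\omega)$ is the GME at the marginals that put mass $1/2$ on each extreme level. Adding a separable function leaves $\Delta$ unchanged. Since $\Delta$ ignores all intermediate levels, two questions arise:

1. *Do the corners control the interactions everywhere in the lattice?*
2. *How fast can the mean-field gap grow with the interaction strength?*

**Proposition 1.** *Let $f$ be submodular and put*
$$s(x)=\sum_i\mathbb E\big[f(x_i,\omega_{-i})-f(\bot_i,\omega_{-i})\big].$$
*Then $|f(x)-f(\bot)-s(x)|\le\Delta(f)$ for all $x$.*

*Proof.* Raise the coordinates $i\in S$ from $\bot_i$ to $x_i$, one at a time. If we start at $\bot$, the context of $i$ is at most $(\top_S,\bot)_{-i}$. If we start at $(\bot_S,\top)$, it is at least $(\bot_S,\top)_{-i}$. Given $i\in S$, which has probability $1/2$, both vectors are distributed as $\omega_{-i}$. Hence (1) gives
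$$2\,\mathbb E[f(x_S,\top)-f(\bot_S,\top)]\ \le\ s(x)\ \le\ 2\,\mathbb E[f(x_S,\bot)-f(\bot)].$$
Since $S$ and its complement have the same law,
$$2\,\mathbb Ef(x_S,\top)=\mathbb E[f(x_S,\top)+f(\top_S,x)]\ge f(x)+f(\top).$$
Thus $s(x)\ge f(x)-f(\bot)-\Delta(f)$.

For the other direction, let $I_S(x)=f(x_S,\bot)+f(\bot_S,x)-f(\bot)-f(x)$. By (1), $I_S$ is non-decreasing in each coordinate. So $\mathbb EI_S(x)\le\mathbb EI_S(\top)=\Delta(f)$, and therefore $s(x)\le f(x)-f(\bot)+\Delta(f)$. ∎

Conversely, $\Delta(f)\le4\|f-\ell\|_\infty$ for every separable $\ell$. So $\Delta$ is the uniform distance from the separable functions, up to a factor $4$. Taking $dq\propto e^s d\pi$ gives $G_\infty(f)\le2\Delta(f)$. Our main result replaces this linear bound by a logarithmic one.

**Proposition 2.** *Let $f=g-h$ with $g$ and $h$ submodular, and put $\Delta=\Delta(g)+\Delta(h)$ and $\beta=\Delta/n$. For every product probability measure $\pi$:*

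1. *$G(f)\le G_\infty(f)\le n\log(1+\beta)+4n$.*
2. *For $0<\varepsilon\le1$ and $K=50(1+\beta)/\varepsilon$, there is a mixture $q$ of at most $2K^n$ product distributions with $q\le2e^{\varepsilon n}p$.*

A PISM is the case $h=0$. The proof cuts the domain into boxes and shows that each box has a separable minorant of comparable mass just below it. It then shows that few boxes carry most of the mass.

*Proof.* **Step 1: normalization.** Apply Proposition 1 to $g$. Apply it also to $h$ with all orders reversed, which preserves submodularity and $\Delta(h)$. After absorbing the separable parts into $\pi$ and dropping constants, we have
$$g(\bot)=0,\qquad h(\top)=0,\qquad |g|\le\Delta(g),\qquad |h|\le\Delta(h).$$

Let $Q_i:[0,1]\to\mathcal X_i$ be the quantile function of the new $\pi_i$, with $Q_i(0)=\bot_i$ and $Q_i(1)=\top_i$. Composition with $Q=(Q_1,\dots,Q_n)$ preserves submodularity and the displayed conditions. The map $Q$ sends the distribution with density proportional to $e^{f\circ Q}$ to $p$. It also preserves product distributions and inequalities between measures.

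We may therefore assume that $\mathcal X=[0,1]^n$ with Lebesgue measure. Put $Z_0=\int e^f\ge e^{-\Delta}$.

**Step 2: the tree.** We build a tree of depth $n$. A node at depth $i-1$ stores *cut points* $c_1,\dots,c_{i-1}$ and *anchors* $z_1,\dots,z_{i-1}$, with $z_{<i}\le c_{<i}$. At this node define
$$
\begin{aligned}
g_i(y)&=g(z_{<i},y,\mathbf 0)-g(z_{<i},0,\mathbf 0),\\
h_i(y)&=h(c_{<i},y,\mathbf 1)-h(c_{<i},1,\mathbf 1),\\
t_i&=g_i-h_i,\qquad T_i(y)=\int_0^y e^{t_i(w)}\,dw.
\end{aligned}
$$
Let $1=y_0>y_1>\cdots$ satisfy $T_i(y_j)=e^{-j\varepsilon}T_i(1)$. Since $t_i$ is bounded, $y_j\to0$. The node has one child for each $j\ge0$, which receives:

- the upper interval $(y_{j+1},y_j]$ and the lower interval $(y_{j+2},y_{j+1}]$;
- the cut point $c_i=y_{j+1}$ and the *label* $r_i=\log T_i(c_i)$;
- an anchor $z_i\in[0,c_i]$ with $t_i(z_i)\ge r_i$.

Such an anchor exists because the mean of $e^{t_i}$ over $[0,c_i]$ is $T_i(c_i)/c_i\ge e^{r_i}$.

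For a leaf $v$, let $C_v$ be the product of the upper intervals along its path, and let $B_v$ be the product of the lower intervals. The boxes $C_v$ partition $(0,1]^n$. The boxes $B_v$ are pairwise disjoint, since two leaves have disjoint lower intervals at the first step where their paths differ.

**Step 3: a separable bound at each leaf.** Fix a leaf $v$ and put
$$\ell_v(x)=f(c)+\sum_i\big(t_i(x_i)-t_i(c_i)\big).$$
We claim that
$$f(x)\le\ell_v(x)\ \text{ if }x\ge c,\qquad f(x)\ge\ell_v(x)\ \text{ if }x\le c.\tag{2}$$
Indeed,
$$f(x)-f(c)=\sum_i\big[f(c_{<i},x_i,x_{>i})-f(c_{<i},c_i,x_{>i})\big].$$
The context $(c_{<i},x_{>i})$ lies between $(z_{<i},\mathbf 0)$ and $(c_{<i},\mathbf 1)$. Applying (1) to $g$ and to $h$ shows that $y\mapsto f(c_{<i},y,x_{>i})-t_i(y)$ is non-increasing. This proves (2) term by term.

Let $\kappa=e^\varepsilon-1\le2\varepsilon$ and $\mu_v=Z_0^{-1}\int_{[0,c]}e^{\ell_v}$. The integral of $e^{t_i}$ is $\kappa T_i(c_i)$ over the upper interval and $e^{-\varepsilon}\kappa T_i(c_i)$ over the lower one. So (2) gives
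$$p(C_v)\le\kappa^n\mu_v,\qquad Z_0^{-1}\int_{B_v}e^{\ell_v}=e^{-\varepsilon n}\kappa^n\mu_v\ge e^{-\varepsilon n}p(C_v).\tag{3}$$

**Step 4: labels far from zero force a small mass.** Telescoping gives $h(c)=\sum_ih_i(c_i)$. Since $z\le c$, property (1) gives
$$g(c)=\sum_i\big[g(c_{<i},c_i,\mathbf 0)-g(c_{<i},0,\mathbf 0)\big]\le\sum_ig_i(c_i).$$
Thus $f(c)\le\sum_it_i(c_i)$, and
$$\mu_v=Z_0^{-1}\exp\Big(f(c)-\sum_it_i(c_i)+\sum_ir_i\Big)\le\exp\Big(\Delta+\sum_ir_i\Big).$$

The anchors limit the positive labels. Let $P=\{i:r_i>0\}$. Starting at $\mathbf 0$, raise the coordinates $i\in P$ to $z_i$ in increasing order of $i$. The context of $i$ is at most $(z_{<i},\mathbf 0)$, so
$$\sum_{i\in P}g_i(z_i)\le g(z_P,\mathbf 0)\le\Delta(g).$$
Next, starting at $(z_P,\mathbf 0)$, raise the same coordinates to $1$ in decreasing order of $i$. The context of $i$ is at most $(c_{<i},\mathbf 1)$, so
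$$-\sum_{i\in P}h_i(z_i)\le h(\mathbf 1_P,\mathbf 0)-h(z_P,\mathbf 0)\le2\Delta(h).$$
By the choice of the anchors, $\sum_{i\in P}r_i\le2\Delta$. Hence $\sum_ir_i\le4\Delta-\sum_i|r_i|$, and
$$p(C_v)\le\kappa^n\mu_v\le U_v:=\kappa^n\exp\Big(5\Delta-\sum_i|r_i|\Big).\tag{4}$$

**Step 5: counting.** Put $\lambda=1/(6+5\beta)$. The labels of the children of a node are spaced $\varepsilon$ apart. The sum of $e^{-\lambda|r_i|}$ over these children is therefore at most
$$A:=1+\frac{2}{\lambda\varepsilon}\le\frac{13+10\beta}{\varepsilon}.$$
Summing from the leaves up to the root gives the first inequality in
$$\sum_vU_v^\lambda\le\big(\kappa^\lambda e^{5\lambda\beta}A\big)^n\le K^{(1-\lambda)n}.\tag{5}$$
For the second, note that $\kappa A\le26+20\beta\le e^{4+\beta}$, so
$$\big(\kappa^\lambda e^{5\lambda\beta}A\big)^{1/(1-\lambda)}=A\exp\Big(\frac{5\beta+\log(\kappa A)}{5+5\beta}\Big)\le e^{6/5}A\le K.$$

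For the first statement, take $\varepsilon=1/10$. By (4) and (5),
$$1=\sum_vp(C_v)\le\big(\max_vp(C_v)\big)^{1-\lambda}K^{(1-\lambda)n}.$$
Some leaf thus has $p(C_v)\ge K^{-n}$, and so $\mu_v\ge(\kappa K)^{-n}$. Let $q$ be the product distribution with density proportional to $e^{\ell_v}$ on $[0,c]$. By (2), $q\le p/\mu_v$. The statement follows because $\kappa K\le53(1+\beta)\le e^4(1+\beta)$.

For the second statement, keep the leaves with $U_v\ge\theta:=K^{-n}/4$. By (5), there are at most $\theta^{-\lambda}K^{(1-\lambda)n}\le2K^n$ of them. The boxes $C_v$ of the other leaves have total probability at most $\theta^{1-\lambda}K^{(1-\lambda)n}\le1/2$. Consider
$$Z_0^{-1}\sum_{v\text{ kept}}e^{\ell_v}\,\mathbb 1_{B_v}.$$
By (2) and disjointness, this function is at most the density of $p$. By (3), its integral is at least $e^{-\varepsilon n}/2$. Normalizing it gives the required mixture. ∎

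We note two features of the result.

1. The bound ignores the separable part of the energy. Arbitrarily large or irregular unary terms do not affect it.
2. It covers log-supermodular models, by taking $g=0$. It also covers multi-level versions of the mixed models of Djolonga et al. (2016).

### 3.1. On the Relation with Other Separable Bounds

The functions $g_i$ and $h_i$ are greedy marginals in the sense of Edmonds (1970), which Bach (2019) extended to ordered domains. Djolonga & Krause (2014) use greedy marginals of set functions to bound $Z$. The best lower bound on $\log Z$ from a separable minorant of $f$, with the value $-\infty$ allowed, has error exactly $G_\infty(f)$. Proposition 2 therefore also controls the multi-level version of that bound.

The tree has to be adaptive. Cutting each coordinate in advance, so that increments within an interval barely depend on the context, can require order $\Delta$ intervals per coordinate. An example is $f(x)=M\max_ix_i$ on $[0,1]^n$. Counting the resulting boxes costs an extra $n\log n$, which makes the bound useless when $n\ge k$. The anchors remove this term by charging all coordinates to one shared budget.

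## 4. Variational Inference with Many Levels

We now return to PISMs. The next proposition shows that the logarithm and its leading constant are both necessary, even under DR-submodularity. Proofs for this section are in Appendix A.

**Proposition 3.** *Let $3\le b\le k$ and $n\ge\log b$. There are DR-submodular functions $f_1,f_2:\{0,\dots,k-1\}^n\to[-bn,0]$, each of interaction strength at most $bn$, such that*
$$G_\infty(f_1)\ge n(\log b-3),\qquad G(f_2)\ge n\Big(\log b-\tfrac12\log\log b-4\Big).$$

Among PISMs with $\Delta\le bn$ and parameters in this range, the worst value of $G_\infty/n$ is thus $\log b+O(1)$. The worst value of $G/n$ is $(1+o(1))\log b$ as $b\to\infty$.

Guarantees in submodular maximization are usually stated as ratios for non-negative functions. In that form, our bounds need no assumption on $\Delta$.

**Proposition 4.** *Every PISM with $f\ge0$ satisfies*
$$\mathrm{ELBO}^*\ge\Big(1-\frac{\log(1+2\log k)+4}{\log k}\Big)\log Z.$$
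*As $k\to\infty$, uniformly over $n\ge\log\log k$, the infimum of $\mathrm{ELBO}^*/\log Z$ over these models is*
$$1-(1+o(1))\frac{\log\log k}{\log k}.$$
*Over all non-negative energies, the infimum is $1/2+o(1)$.*

## 5. Extension to Continuous Variables

Proposition 2 applies directly when each $\mathcal X_i$ is an interval. The bound $n\log k$ has no counterpart there, so it is natural to ask:

*Can refining a discretization make the mean-field approximation arbitrarily bad?*

It cannot. Let $f$ be submodular on $[0,1]^n$. Its restriction to any product grid containing the corners has the same interaction strength as $f$. All these grid models, and the continuous model itself, therefore obey the same bound $n\log(1+\Delta(f)/n)+4n$.

At inverse temperature $\tau>0$ we obtain
$$G(\tau f)\le n\log\big(1+\tau\Delta(f)/n\big)+4n.$$
The gap grows at most logarithmically as the model is cooled, even if $f$ is discontinuous.

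## 6. An Algorithm for Computing the Decomposition

The proof of Proposition 2 is constructive. For an integer submodular $f$ it gives the following procedure.

> **Algorithm 1: Anchored Search**
>
> **Input:** a value oracle for $f$ and an accuracy $\varepsilon\in(0,1]$.
>
> 1. Compute $\Delta(f)$ and $s=\sum_is_i$ from Proposition 1, and normalize as in Step 1.
> 2. Set $R=5\Delta+n\log(\kappa K)+\log4$.
> 3. Visit all nodes whose path labels satisfy $\sum_i|r_i|\le R$.
>
> **Output:** the mixture defined by the visited leaves, and
> $$\hat Z=e^{f(\bot)}\prod_i\Big(\sum_ye^{s_i(y)}\Big)\sum_{v\text{ visited}}\int_{B_v}e^{\ell_v},$$
> where $f(\bot)$ refers to the original energy.

**Proposition 5.** *Algorithm 1 uses $O(nkK^n)$ evaluations of $f$ and returns $\hat Z$ with $\tfrac12e^{-\varepsilon n}Z\le\hat Z\le Z$.*

*Proof.* The first line takes $O(nk2^n)$ evaluations. Each node takes $O(k)$ evaluations, because $t_i$ is a step function with at most $k$ steps. As in (5), the number of visited nodes at any depth is at most $e^{\lambda R}A^n\le2K^n$. The visited leaves are exactly those kept in Step 5, and the prefactor in $\hat Z$ undoes the normalization. ∎

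The number of evaluations is linear in $k$, compared with $k^n$ for enumeration, but it remains exponential in $n$. Nor does Proposition 4 yield a polynomial-time approximation scheme. After scaling $f$, maximizing the ELBO contains unconstrained maximization of non-negative submodular functions. Beating the ratio $1/2$ there by a constant requires exponentially many queries (Feige et al., 2011).

## 7. Applications

We evaluate the bound on the two models studied by Sahin et al. (2020).

### 7.1. Revenue Maximization

For edge weights $W_{ij}\ge0$ and $\eta\in(0,1)$, the energy is
$$f(x)=\sum_{i\ne j}W_{ij}(1-\eta^{x_i})\eta^{x_j}.$$
Direct calculation gives $\Delta(f)=\tfrac12(1-\eta^{k-1})^2\sum_{i\ne j}W_{ij}$. If $\bar d=\frac1n\sum_{i\ne j}W_{ij}$ is the average weighted degree, the gap per variable is at most $\log(1+\bar d/2)+4$ for all $k$ and $\eta$.

### 7.2. Facility Location

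With $m$ customers and non-decreasing utilities $w_{ij}$ taking values in $[0,u]$, the energy is
$$f(x)=\sum_{i=1}^m\max_jw_{ij}(x_j).$$
Its interactions can have order $n$. Monotonicity gives $\Delta(f)\le f(\top)-f(\bot)\le mu$, so the gap per variable is at most $\log(1+mu/n)+4$. This remains true after subtracting arbitrary level-dependent opening costs.

## 8. Related Work

Djolonga & Krause (2014) initiated variational inference for submodular set models and gave error estimates in terms of curvature. Bian et al. (2019) obtained a $1/2$-approximation of the best ELBO for such models. Niazadeh et al. (2018) obtained the same ratio for continuous submodular maximization over a box. PISMs and the GME are due to Sahin et al. (2020).

The mean-field gap has been studied under other structural assumptions. Chatterjee & Dembo (2016) and Augeri (2021) bound it on the hypercube through the complexity of the set of gradients. Austin (2019) treats general product spaces under a covering assumption on discrete gradients. Jain et al. (2018; 2019) treat Ising models and Markov random fields of bounded order; the bound for general alphabets depends on the alphabet size. Lacker et al. (2024) treat strongly log-concave densities.

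The closest bound in form is due to Eldan (2020). For a quadratic energy with interaction matrix $J$, he bounds the gap by $3\log\det(I+\mathrm{Cov}(p)(J^2)^{1/2})$. This also applies to the revenue model, which is quadratic in the variables $\eta^{x_i}$. These works can give a gap of $o(n)$ for weak, dense interactions, where they are stronger than ours. Our bound holds for interactions of every order, needs no regularity, and has the optimal leading constant for its class.

Several ideas in the proofs have precedents. Paying for a partition by the logarithm of its size is the scheme of Chatterjee & Dembo (2016) and Austin (2019). The anchors play a role similar to the fingerprints in the container method of Kleitman & Winston (1982). The random-subset argument in Proposition 1 is in the spirit of the sampling lemmas of Feige et al. (2011).

## 9. Conclusion

We determined the worst-case mean-field gap of PISMs to leading order. It is logarithmic in an interaction strength that depends only on the corners, and it stays bounded as the number of levels grows. For non-negative energies, the best ELBO therefore becomes exact in relative terms, although slowly. We have not determined the second-order term: our upper and lower bounds on $G/n$ differ by $\tfrac12\log\log\beta+O(1)$.

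## References

- Augeri, F. A transportation approach to the mean-field approximation. *Probability Theory and Related Fields*, 2021.
- Austin, T. The structure of low-complexity Gibbs measures on product spaces. *Annals of Probability*, 2019.
- Bach, F. Submodular functions: from discrete to continuous domains. *Mathematical Programming*, 2019.
- Bian, Y., Buhmann, J. M., and Krause, A. Optimal continuous DR-submodular maximization and applications to provable mean field inference. *ICML*, 2019.
- Chatterjee, S. and Dembo, A. Nonlinear large deviations. *Advances in Mathematics*, 2016.
- Cover, T. M. and Thomas, J. A. *Elements of Information Theory*, 2nd edition. Wiley, 2006.
- Djolonga, J. and Krause, A. From MAP to marginals: Variational inference in Bayesian submodular models. *NeurIPS*, 2014.
- Djolonga, J., Tschiatschek, S., and Krause, A. Variational inference in mixed probabilistic submodular models. *NeurIPS*, 2016.
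- Edmonds, J. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.
- Eldan, R. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probability Theory and Related Fields*, 2020.
- Feige, U., Mirrokni, V. S., and Vondrák, J. Maximizing non-monotone submodular functions. *SIAM Journal on Computing*, 2011.
- Jain, V., Koehler, F., and Mossel, E. The mean-field approximation: Information inequalities, algorithms, and complexity. *COLT*, 2018.
- Jain, V., Koehler, F., and Risteski, A. Mean-field approximation, convex hierarchies, and the optimality of correlation rounding: a unified perspective. *STOC*, 2019.
- Kleitman, D. J. and Winston, K. J. On the number of graphs without 4-cycles. *Discrete Mathematics*, 1982.
- Lacker, D., Mukherjee, S., and Yeung, L. C. Mean field approximations via log-concavity. *International Mathematics Research Notices*, 2024.
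- Niazadeh, R., Roughgarden, T., and Wang, J. R. Optimal algorithms for continuous non-monotone submodular and DR-submodular maximization. *NeurIPS*, 2018.
- Sahin, A., Bian, Y., Buhmann, J. M., and Krause, A. From sets to multisets: Provable variational inference for probabilistic integer submodular models. *ICML*, 2020. arXiv:2006.01293.

## Appendix A. Omitted Proofs

### Proof of Proposition 3

**A building block.** Put $a=b/k\le1$. For $d$ variables, let $D=d(k-1)$ and
$$\phi_d(x)=-a\Big|\sum_{i=1}^dx_i-L\Big|,\qquad L\in[0,D].$$
This is a concave function of $\sum_ix_i$, so it is DR-submodular. Its values lie in $[-bd,0]$, and
$$\Delta(\phi_d)\le-\phi_d(\bot)-\phi_d(\top)=aD\le bd.$$
For each $\sigma\in[0,D]$,
$$\frac1D\int_0^De^{-a|\sigma-L|}\,dL\ge\frac{1-e^{-aD}}{aD}\ge\frac1{1+bd}\ge\frac1{b\,2^d}.$$
By averaging, we can fix $L$ so that the partition function $Z_d$ of $\phi_d$ satisfies
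$$\log Z_d\ge d\log k-\log b-d\log2.\tag{6}$$

**The bound on $G_\infty$.** Take $f_1=\phi_n$, and suppose that $\prod_iq_i\le e^\gamma p$. Couple variables $X_i\sim q_i$ by evaluating their quantile functions at one common uniform variable. Let $m_i$ be the value of the $i$-th quantile function at $1/2$.

The differences $X_i-m_i$ are either all non-negative or all non-positive, and $\sum_im_i$ is a median of $\sum_iX_i$. Therefore
$$\mathbb E\Big|\sum_iX_i-L\Big|\ge\sum_i\mathbb E|X_i-m_i|.$$
Taking expectations in $\sum_i\log q_i(X_i)\le\gamma+f_1(X)-\log Z_n$ yields
$$\gamma\ge\log Z_n-\sum_i\big(H(q_i)-a\,\mathbb E|X_i-m_i|\big).$$
By non-negativity of the KL divergence, each summand is at most $\log\sum_{y\in\mathbb Z}e^{-a|y|}\le\log(3/a)$. With (6) and $n\ge\log b$, we get
$$\gamma\ge(n-1)\log b-n\log6\ge n(\log b-3).$$

**The bound on $G$.** Write $\mathrm{Ent}$ for differential entropy. We use two standard facts (Cover & Thomas, 2006).

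- The entropy power inequality: for independent real variables with densities and finite entropies, $e^{2\mathrm{Ent}(\sum_iY_i)}\ge\sum_ie^{2\mathrm{Ent}(Y_i)}$.
- The maximum-entropy property of the Laplace law: $\mathrm{Ent}(Y)\le\log(2e\,\mathbb E|Y-L|)$.

Let $X_1,\dots,X_d$ be independent levels with average entropy $\bar H$. Put $Y_i=X_i+\xi_i$, with independent noise $\xi_i$ uniform on $[-\frac12,\frac12]$. Then $\mathrm{Ent}(Y_i)=H(X_i)$ and $\mathbb E|\sum_i\xi_i|\le\sqrt{d/12}\le d/2$. The two facts and the arithmetic-geometric mean inequality give
$$\mathbb E\Big|\sum_iX_i-L\Big|\ge\frac{\sqrt d}{2e}\,e^{\bar H}-\frac d2.$$
The ELBO of $\phi_d$ is consequently at most
$$d\bar H-\frac{a\sqrt d}{2e}\,e^{\bar H}+\frac d2\ \le\ d\log\frac{2\sqrt d}{a}+\frac d2,$$
where the last step maximizes over $\bar H\in\mathbb R$. Subtracting this from (6) gives
$$G(\phi_d)\ge(d-1)\log b-\frac d2\log d-2d.\tag{7}$$

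Split the $n$ variables into blocks with sizes between $\lceil\log b\rceil$ and $2\lceil\log b\rceil-1\le3\log b$. Let $f_2$ be the sum of the corresponding functions $\phi_d$. Both $\Delta$ and $G$ add over disjoint blocks, and there are at most $n/\log b$ blocks. Summing (7),
$$G(f_2)\ge n\log b-n-\frac n2\log(3\log b)-2n\ge n\Big(\log b-\tfrac12\log\log b-4\Big).\qquad∎$$

### Proof of Proposition 4

Let $f\ge0$ be integer submodular and put $\Lambda=(\log Z)/n$. Then $\Lambda\ge\log k$ and $\Delta(f)\le2\max f\le2n\Lambda$. Proposition 2 gives
$$\frac{G(f)}{\log Z}\le\frac{\log(1+2\Lambda)+4}{\Lambda}.$$
The right side decreases in $\Lambda$, which proves the first claim.

For tightness, take $b=\log k/\log\log k$ with $k$ large, and let $f=f_2+bn$ with $f_2$ from Proposition 3. Then $0\le f\le bn$, so $\log Z=(1+o(1))\,n\log k$. Also $G(f)=G(f_2)\ge(1-o(1))\,n\log\log k$. This proves the second claim.

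For an arbitrary $f\ge0$, a point mass and the uniform distribution give
$$\mathrm{ELBO}^*\ge\max\{\max f,\ n\log k\}\ge\tfrac12\log Z.$$
To match this, let $f(x)=n\log k$ if $k$ divides $\sum_ix_i$, and $f(x)=0$ otherwise. Then $\log Z\ge(2n-1)\log k$.

Under a product distribution $q$, let $\alpha$ be the probability that $k$ divides the sum. Conditioning on the other coordinates shows that every $q_i$ has an atom of mass at least $\alpha$. Hence $H(q_i)\le\log2+(1-\alpha)\log k$, and the ELBO is at most
$$\alpha n\log k+n\log2+(1-\alpha)n\log k=n\log(2k).$$
The ratio is therefore at most $1/2+o(1)$.

Both examples take values in $[0,n\log k]$. Together with the bound $G\le n\log k$, and with Proposition 2 for $\Delta\le2n\log k$, they give the entries of Table 1. ∎
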